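# Horn's Problem for Indefinitely Preconditioned Hermitian Matrices Is NP-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study which eigenvalues a preconditioned matrix $\mathbf{TS}$ can have when $\mathbf S$ and $\mathbf T$ are invertible Hermitian matrices with prescribed eigenvalues. For positive definite factors this is the multiplicative form of Horn's problem, whose solution is a single convex cone in the logarithms of the eigenvalues. We prove that for indefinite factors the decision problem, with rational data, is NP-complete. It remains NP-hard when $\mathbf T$ is the sign change $\operatorname{diag}(\mathbf I,-\mathbf I)$ used for saddle point systems and all eigenvalues of $\mathbf{TS}$ are positive. For matrices of order $n$ and any fixed $c$, hardness persists if every eigenvalue may be missed by a factor $2^{n^c}$. Independently of complexity assumptions, a description by convex sets in logarithmic coordinates needs $2^{\Omega(\sqrt n)}$ pieces for infinitely many $n$. In contrast, the problem is solvable in polynomial time if one factor is definite and, more generally, if the prescribed spectrum has as many nonreal entries as the inertias allow.

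**Key words.** Indefinite preconditioning, Hermitian matrices, interlacing, Horn's problem, NP-completeness.

**AMS subject classifications.** Primary 15A42, Secondary 15A29, 65F08, 68Q17.

## 1 Introduction

We consider the eigenvalues of a preconditioned Hermitian matrix, that is, the problem

$$\mathbf{TSw}=z\mathbf w,\qquad z\in\mathbb C,\quad \mathbf w\in\mathbb C^n\setminus\{\mathbf 0\}, \tag{1}$$

where $\mathbf S$ and the inverse preconditioner $\mathbf T$ are invertible and Hermitian. Let $s,t$ be lists of $n$ nonzero real numbers and $z$ a list of $n$ nonzero complex numbers. We call $(s,t,z)$ *attainable* if there are Hermitian $\mathbf S,\mathbf T$ with eigenvalues $s,t$ such that $\mathbf{TS}$ has eigenvalues $z$, counted with algebraic multiplicity. Our question is which triples are attainable.

The simplest case arises in the analysis of tuned preconditioners by Freitag & Spence [5]. There $\mathbf S$ is the preconditioned shifted matrix of inverse iteration, which is in general indefinite, and tuning multiplies it by $\mathbf T=(\mathbf I+\gamma\mathbf{vv}^*)^{-1}$. Under a condition which makes $\mathbf T$ positive definite, they prove that the old and new eigenvalues interlace. One would like a rule that replaces interlacing when the change of preconditioner has any rank and any inertia.

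If both factors are positive definite, such a rule is known. Klyachko [11] reduced the question, by taking logarithms, to Horn's problem on sums of Hermitian matrices [7]. That problem was solved by Klyachko [10] and by Knutson & Tao [12], whose honeycomb model decides it by a linear program of polynomial size [13]. Speyer [20] gave another approach through determinantal curves.

Less is available for indefinite factors. When $\mathbf T$ is still positive definite, necessary conditions are given by Ostrowski's quantitative law of inertia [18], the product inequalities of Li & Mathias [15] and the bounds of Xi & Zhang [21]. When both factors are indefinite, the inertias restrict the number and location of the real eigenvalues [4, 17]. For the related problem of sums of pseudo-Hermitian matrices, Paradan [19] obtained a Horn-type description under a definiteness assumption.

We show that, unless P = NP, the general problem has no efficiently checkable solution. The data $s$, $t$, $\operatorname{Re}z$, $\operatorname{Im}z$ are taken to be rational numbers written in binary. The results are as follows.

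- Attainability is NP-complete. It is NP-hard already when all $t_i=\pm1$ and all $z_i>0$. This is the sign change preconditioner for saddle point matrices studied in [1].
- Hardness does not depend on high precision. It persists for errors of a factor $2^{n^c}$ in the moduli, and for relative errors of order $n^{-5}$ when all moduli lie in $[1/2,2]$.
- For infinitely many $n$, the single convex cone of the definite case must be replaced by $2^{\Omega(\sqrt n)}$ convex sets.
- Attainability can be decided in polynomial time if one factor is definite. The same holds whenever the number of nonreal pairs in $z$ equals the smallest of the four counts of positive and negative entries in $s$ and $t$.

Membership in NP also needs an argument, since attainability asks for a real solution of a system of polynomial equations.

In Section 2 we prove that attainability depends only on signs and on comparisons between products of moduli, and deduce membership in NP. In Section 3 we use rank-one preconditioners to build spectra for which a parity argument forces a sequence of binary choices. Section 4 turns these into the hardness results. Section 5 treats the polynomial cases, and Section 6 lists two remaining questions.

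We write $x=(\log|s_i|,\log|t_i|,\log|z_i|)\in\mathbb R^{3n}$ for the *logarithmic vector* of a triple, and set $\mathcal L=\{-1,0,1\}^{3n}$ and $y_+=\max\{y,0\}$.

## 2 Attainable spectra

In this section we show how attainability passes from one triple to another. By compactness of the unitary group, a limit of attainable triples is attainable, provided that its entries are nonzero.

### 2.1 A transfer theorem

Call $(\mathbf S,\mathbf T)$ *irreducible* if the two matrices have no common invariant subspace other than $\{\mathbf 0\}$ and $\mathbb C^n$. Horn [7] used the fact that, for sums, the boundary of the attainable set comes from reducible pairs. The next lemma is the counterpart for (1).

**Lemma 2.1** (Openness)**.** *Let $(\mathbf S,\mathbf T)$ be irreducible and let $\mathbf{TS}$ have simple eigenvalues. Then every triple $(s,t,z)$ sufficiently close to that of $(\mathbf S,\mathbf T)$ is attainable, provided that $z$ is closed under conjugation and $\prod z_i=\prod s_i\prod t_i$.*

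*Proof.* The eigenvalues of $\mathbf S$ and $\mathbf T$ can be varied freely. We may also replace $\mathbf S$ by $e^{\mathbf K}\mathbf Se^{-\mathbf K}$ with $\mathbf K^*=-\mathbf K$. The resulting derivatives $(\dot z_j/z_j)$ lie in the real space of vectors with sum zero whose entries are conjugate at conjugate eigenvalues. By the submersion theorem it suffices to show that they fill this space.

Suppose that they do not. Then $\sum_jf_j\dot z_j/z_j=0$ for all $\mathbf K$, where the $f_j$ are conjugate at conjugate eigenvalues and are not all equal. Choose a real polynomial $f$ with $f(z_j)=f_j$ and put $\mathbf F=f(\mathbf{TS})$. Then $\mathbf{SFS}^{-1}=f(\mathbf{ST})=\mathbf F^*$, so

$$0=\operatorname{tr}\big(\mathbf F(\mathbf{TS})^{-1}\mathbf T(\mathbf{KS}-\mathbf{SK})\big)=\operatorname{tr}\big((\mathbf F^*-\mathbf F)\mathbf K\big).$$

Taking $\mathbf K=\mathbf F^*-\mathbf F$ gives $\mathbf F^*=\mathbf F$. Thus $\mathbf F$ commutes with $\mathbf S$ and $\mathbf{TS}$, and hence with $\mathbf T$. Since $\mathbf F$ is not scalar, any of its eigenspaces contradicts irreducibility. $\square$

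**Theorem 2.1** (Transfer)**.** *Let $(s,t,z)$ be attainable, with logarithmic vector $x$. Let $(s',t',z')$ be a triple with logarithmic vector $x'$ such that:*

*(i) every real entry of $(s,t,z)$ corresponds to a real entry of the same sign in $(s',t',z')$, and the nonreal entries of $z$ can be grouped into conjugate pairs $(z_i,z_j)$ for which $z_j'=\overline{z_i'}$;*

*(ii) for all $\ell\in\mathcal L$, $\ell\cdot x\ge0$ implies $\ell\cdot x'\ge0$.*

*Then $(s',t',z')$ is attainable.*

*Proof.* Pairs satisfying the hypotheses of Lemma 2.1 are dense. Indeed, a pair is irreducible if $\mathbf S$ has simple eigenvalues and $\mathbf T$ has no zero entry in an eigenbasis of $\mathbf S$. Moreover, the discriminant of $\mathbf{TS}$ is a nonzero polynomial in the entries.

Take such a pair whose triple $(\hat s,\hat t,\hat z)$ is close to $(s,t,z)$. We can number its entries so that (i) also holds with $(\hat s,\hat t,\hat z)$ in place of $(s,t,z)$. The only point to check is a nonreal pair of $\hat z$ near a repeated real value $z_i=z_j$, and there (i) and (ii) give $z_i'=z_j'\in\mathbb R$.

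Let $E\subset\mathbb R^{3n}$ be the subspace defined by the logarithm of the determinant identity and by equality of the two coordinates of each nonreal pair of $\hat z$. Both $\hat x$ and $x'$ lie in $E$. Let $\mathcal L_0$ consist of those $\ell\in\mathcal L$ which do not vanish identically on $E$. By Lemma 2.1 we may assume that $\ell\cdot\hat x\ne0$ for all $\ell\in\mathcal L_0$.

For $\hat x$ close enough to $x$, the inequality $\ell\cdot\hat x>0$ implies $\ell\cdot x\ge0$ and hence $\ell\cdot x'\ge0$. Therefore $x(\tau)=(1-\tau)\hat x+\tau x'$ satisfies

$$\ell\cdot x(\tau)\ne0\qquad(\ell\in\mathcal L_0,\ 0\le\tau<1). \tag{2}$$

Define a path of triples with logarithmic vectors $x(\tau)$ as follows. Real entries keep their signs. In each nonreal pair, the argument in $(0,\pi)$ moves linearly to its target in $[0,\pi]$. The path ends at $(s',t',z')$, up to order.

For $\tau<1$ the entries of $z(\tau)$ are distinct, by (2). Any pair which attains the triple at such a $\tau$ is also irreducible. Otherwise the determinant identity on a proper common invariant subspace would read

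$$\sum_{i\in I_1}\log|s_i(\tau)|+\sum_{i\in I_2}\log|t_i(\tau)|-\sum_{i\in I_3}\log|z_i(\tau)|=0$$

with $0<|I_1|<n$, which is excluded by (2).

So the set of $\tau\in[0,1)$ at which the triple is attainable is open by Lemma 2.1. It is also closed and contains $0$. Hence it is all of $[0,1)$, and we let $\tau\to1$. $\square$

In particular, the arguments of nonreal eigenvalues may be changed freely, and all moduli may be raised to a common positive power.

### 2.2 Rounding and membership in NP

We call two triples *$\kappa$-close* if every ratio of corresponding entries has positive real part and modulus in $[1/\kappa,\kappa]$.

**Corollary 2.1** (Rounding)**.** *Let $\rho>1$ and let every entry of a triple have the form $\pm\rho^j$ with $j\in\mathbb Z$. If the triple is $\rho^{1/(4n)}$-close to an attainable triple, then it is attainable.*

*Proof.* Let $x'$ belong to the given triple and $x$ to the attainable one. If $\ell\cdot x\ge0$, then the integer $\ell\cdot x'/\log\rho$ is at least $-3/4$, which proves (ii). Real entries correspond to entries of the same sign. A nonreal conjugate pair corresponds to two real entries of the same sign, and these have equal moduli by (ii). Thus (i) holds as well. $\square$

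Now let the data be rational, of total bit length $N\ge n$. For $\ell\in\mathcal L$, the number $\exp(2\ell\cdot x)$ is a quotient of integers of size $2^{O(N)}$. So there is an absolute constant $C_1$ with

$$\ell\cdot x=0\quad\text{or}\quad|\ell\cdot x|\ge2^{-C_1N}. \tag{3}$$

Likewise, any two of the numbers $0,s_i,t_i,z_i,\overline{z_i}$ are equal or at least $2^{-O(N)}$ apart. Hence there is an absolute constant $C_2$ such that (i) and (ii) hold from any attainable triple within distance $2^{-C_2N}$ to the given one. The given triple is therefore attainable as soon as such a neighbour exists.

**Corollary 2.2.** *Attainability of rational triples is in NP.*

*Proof.* A certificate consists of Hermitian matrices $\hat{\mathbf S},\hat{\mathbf T}$ with rational real and imaginary parts. The verifier computes the characteristic polynomials of $\hat{\mathbf S}$, $\hat{\mathbf T}$ and $\hat{\mathbf T}\hat{\mathbf S}$. It checks that their coefficients agree with the prescribed ones to within $\varepsilon=2^{-C_3N^2}$.

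If the triple is attainable, rounding a solution to $O(N^2)$ bits gives a certificate. Conversely, the roots of monic polynomials of degree $n$, whose coefficients have size $2^{O(N)}$ and differ by at most $\varepsilon$, can be matched to within $2^{O(N)}\varepsilon^{1/n}$ [2, Chapter VIII]. For large $C_3$ a certificate thus gives an attainable triple within distance $2^{-C_2N}$. $\square$

Approximate witnesses were combined with a separation bound in a similar way for moment polytopes of compact groups in [3].

**Remark 2.1.** Real symmetric matrices attain the same triples. By the Helton–Vinnikov theorem in the form [14], the polynomial $\det(\lambda\mathbf I+\mu\mathbf S+\eta\mathbf T^{-1})$ has a representation of the same form with real symmetric matrices. This polynomial determines all three spectra.

## 3 Spectra that force a choice

In this section we introduce the spectra used in the reduction. We give one lemma which constructs solutions and one which restricts all solutions.

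### 3.1 Rank-one preconditioners

The building blocks are rank-one modifications of the identity. Part (a) below is a converse of the interlacing property in [5]. Part (b) concerns a modification which is not positive definite.

**Lemma 3.1.** *Let $0<\sigma_1<\dots<\sigma_r$.*

*(a) If $\sigma_1<\xi_1<\sigma_2<\dots<\sigma_r<\xi_r$, then $\big(\sigma,(1,\dots,1,\prod\xi_i/\prod\sigma_i),\xi\big)$ is attainable.*

*(b) Let $\xi_0,\dots,\xi_r$ be positive and different from all $\sigma_j$. Suppose that an odd number of them lie in each interval $(\sigma_j,\sigma_{j+1})$ and that none exceeds $\sigma_r$. Put $\sigma_0=-\prod_{i=0}^r\xi_i/\prod_{i=1}^r\sigma_i$. Then $\big((\sigma_0,\dots,\sigma_r),(1,\dots,1,-1),\xi\big)$ is attainable.*

*Proof.* Let $\mathbf S=\operatorname{diag}(\sigma_j)$, with characteristic polynomial $\chi_S$, and let $\mathbf T=\mathbf I+\gamma\mathbf{vv}^T$ with $\mathbf v$ a real unit vector. Then

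$$\det(\lambda\mathbf I-\mathbf{TS})=\chi_S(\lambda)\Big(1-\gamma\sum_j\frac{v_j^2\sigma_j}{\lambda-\sigma_j}\Big).$$

This equals $\chi(\lambda)=\prod(\lambda-\xi_i)$ if and only if

$$\gamma v_j^2=-\frac{\chi(\sigma_j)}{\sigma_j\chi_S'(\sigma_j)}\quad\text{for all }j.$$

Counting negative factors shows that the right hand sides are all positive in case (a). In case (b) they are all negative, including the one for $j=0$. So $\gamma$ and $\mathbf v$ exist, and comparing determinants gives the stated value of $1+\gamma$. $\square$

### 3.2 The test spectra

Fix $\rho>1$, pairs of integers $u_g>v_g\ge1$ for $g=1,\dots,k$, and an integer $L>\max u_g$. Let $\alpha$ and $\beta$ be nonincreasing lists of positive numbers, of total length $2k$, and let $\nu\in\mathbb R^k$. We define a triple of order $n=k^2+4k$, in which $g$ runs from $1$ to $k$ unless stated otherwise:

$$\begin{aligned}
s:\quad&\rho^{2gL}\ (k+2\text{ times each}),\quad\rho^{6kL}\ (k\text{ times}),\quad-\rho^{\nu_g};\\
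t:\quad&\rho^{\alpha_j},\quad\rho^{-\beta_j},\quad1\ (k^2+k\text{ times}),\quad-1\ (k\text{ times});\\
z:\quad&\rho^{2gL\pm u_g},\quad\rho^{2gL\pm v_g},\quad\rho^{(6k+1-4g)L},\quad\rho^{(2g+1)L}\ (k\text{ times each},\ g<k).
\end{aligned} \tag{4}$$

We call $\rho^{2gL}$ the $g$th *level*. The only entries of $z$ with exponent in $(2gL-L,2gL+L)$ are the four simple entries with exponents $2gL\pm u_g$ and $2gL\pm v_g$.

For $G\subset\{1,\dots,k\}$, let $U_G$ be the list of all $u_g$ and $v_g$ with $g\in G$. Put $\epsilon_g=1$ for $g\in G$ and $\epsilon_g=-1$ otherwise.

**Lemma 3.2** (Construction)**.** *Suppose that, up to order,*

$$\nu_g=-kL-\epsilon_g(u_g+v_g),\qquad g=1,\dots,k. \tag{5}$$

*Remove two copies of each level from $s$, all entries other than $\pm1$ from $t$, and the entries $\rho^{2gL+\epsilon_gu_g}$, $\rho^{2gL+\epsilon_gv_g}$ from $z$. The remaining triple is attainable. In particular, (4) is attainable if (5) holds and, up to order, $\alpha=U_G$ and $\beta=U_{G^c}$.*

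*Proof.* For each $g$ apply Lemma 3.1(b) with $r=k+1$. Take $\sigma$ to consist of the $k$ levels and $\rho^{6kL}$. Take $\xi$ to have the exponents

$$3L,\ 5L,\ \dots,\ (2k-1)L,\qquad(6k+1-4g)L,\qquad2gL-\epsilon_gu_g,\quad2gL-\epsilon_gv_g.$$

The first $k$ entries lie one in each gap of $\sigma$. The last two lie together in one gap or below $\sigma_1$. The exponent of $-\sigma_0$ is

$$(k^2+6k)L-\epsilon_g(u_g+v_g)-(k^2+7k)L=\nu_g.$$

The direct sum of these $k$ pairs attains the remaining triple. If $\alpha=U_G$ and $\beta=U_{G^c}$, the removed entries are attained by $1\times1$ blocks. $\square$

The next lemma shows that every solution has to make a choice of this kind at each level. We use the following result of Li & Mathias [15]. Let $\mathbf S$ be invertible and Hermitian, let $\mathbf D$ be positive definite, and let $s_i$, $d_i$, $\tilde s_i$ be the eigenvalues of $\mathbf S$, $\mathbf D$, $\mathbf D^{1/2}\mathbf{SD}^{1/2}$ in nonincreasing order. Then for every set $I$ of $r$ indices

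$$\prod_{j=1}^rd_{n+1-j}\le\prod_{i\in I}\frac{\tilde s_i}{s_i}\le\prod_{j=1}^rd_j. \tag{6}$$

For a list $U$ we write $\Phi_U(y)=\sum_{u\in U}(u-y)_+$.

**Lemma 3.3** (Forced choice)**.** *Let $\mathbf S$ and $\mathbf T$ be invertible and Hermitian, and let $\mathbf S$ and $\mathbf{TS}$ have the eigenvalues $s$ and $z$ in (4), with $\nu$ arbitrary. Assume that $\mathbf T$ has exactly $k$ negative eigenvalues. Assume also that the $j$th largest singular values of $\mathbf T$ and $\mathbf T^{-1}$ are at most $\rho^{\alpha_j}$ and $\rho^{\beta_j}$ respectively, where $\alpha$ and $\beta$ are padded with zeros. Then there is a set $G$ such that*

$$\Phi_{U_G}(y)\le\Phi_\alpha(y),\qquad\Phi_{U_{G^c}}(y)\le\Phi_\beta(y)\qquad\text{for all }y\ge0. \tag{7}$$

*Proof.* Put $\mathbf J=\operatorname{sign}\mathbf T$ and $\tilde{\mathbf S}=|\mathbf T|^{1/2}\mathbf S|\mathbf T|^{1/2}$, so that $\mathbf J\tilde{\mathbf S}$ is similar to $\mathbf{TS}$. Order the $s_i$ and the eigenvalues $\tilde s_i$ of $\tilde{\mathbf S}$ nonincreasingly.

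For $\lambda>0$, let $h(\lambda)$ be the number of positive eigenvalues of $\tilde{\mathbf S}-\lambda\mathbf J$, and let $p(\lambda)$ be the number of $\tilde s_i$ exceeding $\lambda$. Since $\mathbf I-\mathbf J$ is positive semidefinite of rank $k$,

$$p(\lambda)\le h(\lambda)\le p(\lambda)+k. \tag{8}$$

The function $h$ is constant between entries of $z$ and changes by at most one across a simple entry. Also $\det(\tilde{\mathbf S}-\lambda\mathbf J)=(-1)^k\prod(z_i-\lambda)$. So, for $\lambda$ not in $z$,

$$h(\lambda)\equiv k+\#\{i:z_i>\lambda\}\pmod 2.$$

Fix $g$ and write $a=\rho^{2gL}$. The number of entries of $s$ above $a$ is $i=(k-g)(k+2)+k$, so $s_{i+1}=\dots=s_{i+k+2}=a$. The number of entries of $z$ above $a$ is $2+(k-g)(k+4)+k$, which has the parity of $i$. Hence $h(a)\ne i+k+1$, and there are two cases.

If $h(a)\ge i+k+2$, put $g$ in $G$. Just below $a\rho^{v_g}$ we have $h\ge i+k+2$, and just below $a\rho^{u_g}$ we have $h\ge i+k+1$. By (8),

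$$\tilde s_{i+2}/s_{i+2}\ge\rho^{v_g},\qquad\tilde s_{i+1}/s_{i+1}\ge\rho^{u_g}.$$

If $h(a)\le i+k$, put $g$ in $G^c$. Just above $a\rho^{-v_g}$ we have $h\le i+k$, and just above $a\rho^{-u_g}$ we have $h\le i+k+1$. By (8),

$$\tilde s_{i+k+1}/s_{i+k+1}\le\rho^{-v_g},\qquad\tilde s_{i+k+2}/s_{i+k+2}\le\rho^{-u_g}.$$

Different levels use different indices. So (6) with $\mathbf D=|\mathbf T|$ shows that any $r$ entries of $U_G$ have sum at most $\alpha_1+\dots+\alpha_r$. Applying this to the entries exceeding $y$ gives

$$\Phi_{U_G}(y)\le\sum_{j\le r}(\alpha_j-y)\le\Phi_\alpha(y).$$

The second inequality in (7) follows in the same way from the lower bound in (6). $\square$

### 3.3 Loss of convexity

**Example 3.1.** Take $k=1$, $(u_1,v_1)=(2,1)$, $L=3$ and $\rho=2$, so that $z=(2^9,2^8,2^7,2^5,2^4)$. By Lemma 3.2 this spectrum is attained both with

$$s=(2^{18},2^6,2^6,2^6,-2^{-6}),\qquad t=(4,2,1,1,-1),$$

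and with

$$s=(2^{18},2^6,2^6,2^6,-1),\qquad t=(1,1,\tfrac12,\tfrac14,-1).$$

It is not attained with the entrywise geometric mean of these data, signs being kept. Indeed, that mean has $\alpha=\beta=(1,\frac12)$, and (7) fails at $y=1$ for both choices of $G$.

**Theorem 3.1** (Number of convex pieces)**.** *Let $k$ be even and $n=k^2+4k$. Consider the attainable triples in which $s,t,z$ are real and nonincreasing, $s$ and $t$ each have $k$ negative entries, and $z$ is positive. The set of their logarithmic vectors is not a union of fewer than $\binom{k}{k/2}$ convex sets.*

*Proof.* Take $(u_g,v_g)=(2g,2g-1)$ and put $Q=\sum_g(u_g^2+v_g^2)$. For every $G$ of size $k/2$, Lemma 3.2 gives an attainable triple with $\|\alpha\|_2^2+\|\beta\|_2^2=Q$. Different sets $G$ give different $\alpha$.

The logarithmic midpoint of two such triples again has the form (4), but satisfies $\|\alpha\|_2^2+\|\beta\|_2^2<Q$. On the other hand, integrating (7) over $y\ge0$ shows that attainability requires $Q\le\|\alpha\|_2^2+\|\beta\|_2^2$. So no convex subset contains two of these triples. $\square$

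## 4 NP-completeness

In this section we reduce three-dimensional matching, which is NP-complete [9], to attainability. An instance consists of disjoint sets $X_1,X_2,X_3$ of size $r$ and a list of $R$ members of $X_1\times X_2\times X_3$, which we call *edges*. One asks for a *matching*, that is, a selection of edges which covers every element exactly once. We number the elements $e=1,\dots,3r$ and may assume that each lies in $\deg e\ge1$ edges.

### 4.1 General preconditioners

Put $\pi(e)=4e+1$ for $e\in X_1\cup X_2$ and $\pi(e)=4e-2$ for $e\in X_3$. The numbers $4e$ and $\pi(e)$ are all distinct and at most $12r+1$. For the $j$th edge $(e_1,e_2,e_3)$ set $w_j=12r+4j$ and introduce six pairs $(u,v)$:

| | first | second | third |
|---|---|---|---|
| selecting pairs | $(w_j+1,\,4e_1)$ | $(w_j+1,\,4e_2)$ | $(w_j+1,\,4e_3)$ |
| rejecting pairs | $(w_j,\,\pi(e_1))$ | $(w_j,\,\pi(e_2))$ | $(w_j+3,\,\pi(e_3))$ |

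Thus $k=6R$, and the two pairs in each column have the same sum. Set $L=w_R+4$ and define three lists, each of length $k$.

- The list $\alpha$ contains $w_j,w_j,w_j+3$ for every $j$, each $4e$ once, and each $\pi(e)$ with multiplicity $\deg e-1$.
- The list $\beta$ contains $w_j,w_j,w_j+3$ for every $j$, each $4e$ with multiplicity $\deg e-1$, and each $\pi(e)$ once.
- The list $\nu$ contains both numbers $-kL\pm(w_j+1+4e)$ for every $j$ and every element $e$ of the $j$th edge.

**Lemma 4.1.** *For these data and any $\rho>1$, the following are equivalent.*

*(a) A matching exists.*

*(b) The triple (4) is attainable.*

*(c) There are $\mathbf S,\mathbf T$ satisfying the hypotheses of Lemma 3.3.*

*Proof.* Assume (a). Let $G$ consist of the selecting pairs of the edges in the matching and the rejecting pairs of all other edges. Each column has exactly one pair in $G$, so (5) holds up to order. By Lemma 3.2 it remains to attain the entries removed there.

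The numbers $v_g$ with $g\in G$ are exactly the entries of $\alpha$ of the form $4e$ or $\pi(e)$. The same holds for $G^c$ and $\beta$. These are handled by $1\times1$ blocks. So are the numbers $u_g$ of the rejecting pairs of the $j$th edge, which use the entries $w_j,w_j,w_j+3$ of one of the lists $\alpha,\beta$.

For the selecting pairs of that edge, we must use the entries $w_j,w_j,w_j+3$ of the other list to move three distinct levels $\sigma_1<\sigma_2<\sigma_3$ by a factor $\rho^{\pm(w_j+1)}$ each. For an upward move, apply Lemma 3.1(a) with $\xi_i=\rho\sigma_i$. This gives $\mathbf T$ with eigenvalues $1,1,\rho^3$, which we multiply by $\rho^{w_j}$. For a downward move, do the same for the reciprocal levels and invert both matrices. This proves (b).

Clearly (b) implies (c).

Assume (c) and take $G$ from Lemma 3.3. Call an integer $y\ge0$ *admissible* if it is not of the form $w_j+1$ or $w_j+2$. The combined list $\alpha\cup\beta$ arises from $U_G\cup U_{G^c}$ by replacing, for each $j$, three entries $w_j+1$ by $w_j,w_j,w_j+3$. For admissible $y$ the function $u\mapsto(u-y)_+$ is affine on every interval $[w_j,w_j+3]$, so

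$$\Phi_{U_G}(y)+\Phi_{U_{G^c}}(y)=\Phi_\alpha(y)+\Phi_\beta(y).$$

Together with (7) this gives

$$\Phi_{U_G}(y)=\Phi_\alpha(y)\quad\text{for all admissible }y. \tag{9}$$

For a list of integers, $\Phi_U(y-1)-\Phi_U(y)$ counts the entries which are at least $y$. Every integer from $0$ to $w_1$ is admissible, so each value $4e$ occurs exactly once in $U_G$, as it does in $\alpha$.

The integers $w_j-1$ and $w_j$ are admissible too, so $U_G$ has exactly three entries in each interval $[w_j,w_j+3]$. Using (9) at $y=w_R,w_{R-1},\dots,w_1$ in turn, we find that these three entries exceed $w_j$ by a total of $3$. The available excesses are $1,1,1,0,0,3$, so the chosen ones are $1,1,1$ or $0,0,3$.

Thus, for each edge, $G$ contains either exactly its selecting pairs or exactly its rejecting pairs. The edges of the first kind form a matching, because each $4e$ occurs once. $\square$

### 4.2 The sign change preconditioner

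We now pass to a preconditioner with eigenvalues $\pm1$, at the cost of $2k$ further dimensions. The device is a variant of the unitary dilation of a contraction.

Put $\mathbf D_1=\operatorname{diag}(\rho^{\alpha_j})$ and $\mathbf D_3=\operatorname{diag}(\rho^{-\beta_j})$, both of order $k$. For a positive integer $M$ set $\omega=\rho^M$ and

$$\mathbf S_M=\operatorname{diag}(-\omega\mathbf D_1,\ \mathbf S,\ -\omega^{-1}\mathbf D_3),$$

where $\mathbf S$ has the eigenvalues $s$ in (4). Let $\mathcal T_M$ be the triple of order $n+2k$ with the following lists.

- The first list consists of the eigenvalues of $\mathbf S_M$.
- The second list contains $-1$ with multiplicity $3k$, and otherwise $1$.
- The third list consists of $z$ and of $k$ copies each of $\omega$ and $\omega^{-1}$.

Let $M_0$ be one more than the sum of the absolute values of all exponents in (4), counted with multiplicity.

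**Lemma 4.2.** *For any $\rho>1$, the triple $\mathcal T_{M_0}$ is attainable if and only if a matching exists.*

*Proof.* For the triple $\mathcal T_M$, each $\ell\cdot x$ equals $(aM+a')\log\rho$, where $a$ and $a'$ are integers independent of $M$ and $|a'|<M_0$. Its sign is therefore the same for all $M\ge M_0$. By Theorem 2.1, either all these triples are attainable or none is.

We record three limits. Let $\mathbf J_M$ be Hermitian involutions which converge to $\mathbf J=(\mathbf J_{ij})_{i,j=1}^3$ as $M\to\infty$, partitioned like $\mathbf S_M$. Then

$$\omega^{-1}\mathbf J_M\mathbf S_M\to\mathbf J\operatorname{diag}(-\mathbf D_1,\mathbf 0,\mathbf 0),\qquad\omega^{-1}(\mathbf J_M\mathbf S_M)^{-1}\to\operatorname{diag}(\mathbf 0,\mathbf 0,-\mathbf D_3^{-1})\,\mathbf J. \tag{10}$$

If $\mathbf J_{33}$ is invertible, put $\mathbf P=\mathbf J_{22}-\mathbf J_{23}\mathbf J_{33}^{-1}\mathbf J_{32}$. Dividing the first block row by $\omega$ gives, coefficientwise,

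$$\omega^{-k}\det(\mathbf S_M-\lambda\mathbf J_M)\to\det(-\mathbf D_1)\det(-\lambda\mathbf J_{33})\det(\mathbf S-\lambda\mathbf P). \tag{11}$$

Suppose that a matching exists. Take a pair $(\mathbf S,\mathbf T)$ attaining (4), with $\mathbf T$ diagonal. We define an involution $\mathbf J$ as a direct sum of small blocks.

- If $t_i>1$, couple the $i$th middle coordinate to the corresponding coordinate of $\mathbf D_1$ by a $2\times2$ reflection, with diagonal entries $1/t_i$ (middle) and $-1/t_i$.
- If $0<t_i<1$, couple it to the corresponding coordinate of $\mathbf D_3$ by a reflection with diagonal entries $t_i$ (middle) and $-t_i$.
- If $t_i=\pm1$, use the $1\times1$ block $t_i$.

Then $\mathbf J$ has $3k$ negative eigenvalues, $\mathbf J_{11}=-\mathbf D_1^{-1}$ and $\mathbf J_{33}=-\mathbf D_3$. Also $\mathbf P=\mathbf T^{-1}$, since $t_i+(1-t_i^2)/t_i=1/t_i$.

By (10), $\mathbf{JS}_M$ has $k$ eigenvalues of the form $\omega(1+o(1))$ and $k$ of the form $\omega^{-1}(1+o(1))$. By (11), the other $n$ tend to $z$. Corollary 2.1 shows that $\mathcal T_M$ is attainable for large $M$, and hence for $M=M_0$.

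Conversely, suppose that $\mathcal T_M$ is attainable for all $M\ge M_0$. After unitary similarities it is attained by $(\mathbf S_M,\mathbf J_M)$ with a fixed $\mathbf S$, and along a subsequence $\mathbf J_M\to\mathbf J$.

By (10), all eigenvalues of $-\mathbf J_{11}\mathbf D_1$ and of $-\mathbf D_3^{-1}\mathbf J_{33}$ equal one. Both matrices are similar to Hermitian matrices, so $\mathbf J_{11}=-\mathbf D_1^{-1}$ and $\mathbf J_{33}=-\mathbf D_3$. The left hand side of (11) tends to $\pm\lambda^k\prod_i(z_i-\lambda)$. Hence $\mathbf P$ is invertible, and with $\mathbf T=\mathbf P^{-1}$ the product $\mathbf{TS}$ has eigenvalues $z$.

It remains to check the hypotheses on $\mathbf T$ in Lemma 3.3. We use a standard consequence of the CS decomposition. If a diagonal block of a Hermitian involution has eigenvalues $-\theta_j$ with $0<\theta_j<1$, then the complementary block has the eigenvalues $\theta_j$ and otherwise only $\pm1$.

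Let $\mathbf J'$ be $\mathbf J$ without its first block row and column. Its eigenvalues are the $\rho^{-\alpha_j}$ and $\pm1$, and comparing traces shows that $2k$ of them are negative. The matrix $\mathbf P$ is the Schur complement in $\mathbf J'$ of the negative definite block $\mathbf J_{33}$, so it has $k$ negative eigenvalues. Moreover, $\mathbf T$ is a principal submatrix of $(\mathbf J')^{-1}$, so its $j$th largest singular value is at most $\rho^{\alpha_j}$.

Let $\mathbf J''$ be $\mathbf J$ without its last block row and column. Its eigenvalues are the $\rho^{-\beta_j}$ and $\pm1$. Since $\mathbf J^{-1}=\mathbf J$, the Schur complement of $\mathbf J_{33}$ in $\mathbf J$ is $(\mathbf J'')^{-1}$. This has $\mathbf P$ as a principal submatrix, so the $j$th largest singular value of $\mathbf T^{-1}$ is at most $\rho^{\beta_j}$.

Condition (c) of Lemma 4.1 therefore holds, and a matching exists. $\square$

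We can now state the main result, in which $n$ again denotes the order of the matrices.

**Theorem 4.1** (Complexity of attainability)**.** *Attainability of rational triples is NP-complete. Moreover, for triples with all $t_i\in\{1,-1\}$ and all $z_i>0$, it is NP-hard to distinguish attainable triples from triples that are not $\kappa$-close to any attainable triple, in each of the following settings:*

*(a) $\kappa=2^{n^c}$, for any fixed positive integer $c$;*

*(b) $\kappa=1+n^{-5}/8$, with all moduli in $[1/2,2]$.*

*Proof.* Membership in NP is Corollary 2.2. For hardness we use $\mathcal T_{M_0}$, whose order is $n=k^2+6k$. By repeating edges we may assume that $n$ exceeds any given constant.

Since $L=O(k)$, the exponents in (4) are $O(n)$ and $M_0=O(n^2)$. So all entries of $\mathcal T_{M_0}$ have the form $\pm\rho^j$ with integers $|j|=O(n^2)$. If a matching exists, the triple is attainable by Lemma 4.2. If none exists, Lemma 4.2 and Corollary 2.1 show that it is not $\rho^{1/(4n)}$-close to any attainable triple.

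For (a) take $\rho=2^{4n^{c+1}}$. For (b) take $\rho=1+n^{-4}$, so that all moduli are $1+O(n^{-2})$ and $\rho^{1/(4n)}\ge1+n^{-5}/8$. In both cases the data are rational and can be computed in polynomial time. $\square$

**Remark 4.1.** The instances in (b) concern genuine saddle point matrices. Choose a basis in which

$$\mathbf T=\begin{pmatrix}\mathbf I&\mathbf 0\\\mathbf 0&-\mathbf I\end{pmatrix},\qquad\mathbf S=\begin{pmatrix}\mathbf A&\mathbf B^*\\\mathbf B&-\mathbf C\end{pmatrix}.$$

Every solution satisfies $\|\mathbf{TS}-\mathbf I\|_F^2=\sum s_i^2-2\sum z_i+n=O(1/n)$. Hence $\mathbf A$ and $\mathbf C$ are positive definite for large $n$.

## 5 Cases solvable in polynomial time

The choices in Lemma 3.3 arise because the inertia of $\mathbf S-\lambda\mathbf T^{-1}$ can move in either direction as $\lambda$ passes a positive eigenvalue. In this section we treat a situation in which the data leave no such freedom.

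Let $s$ have $p_+$ positive and $p_-$ negative entries, and let $t$ have $q_+$ positive and $q_-$ negative entries. Assume that $z$ consists of real numbers and exactly

$$m=\min\{p_+,p_-,q_+,q_-\} \tag{12}$$

nonreal conjugate pairs. By exchanging the factors and changing signs we may suppose that $m=q_-$.

Let $a^\pm$, $b^\pm$ and $c^\pm$ list the logarithms of the moduli of the positive and the negative entries of $s$, $t$ and $z$. For the $j$th nonreal pair $\zeta_j,\overline{\zeta_j}$ put $d_j=\log|\zeta_j|^2$. For positive definite factors the next lemma is Klyachko's theorem [11].

**Lemma 5.1** (Additive form)**.** *Under these assumptions, $(s,t,z)$ is attainable if and only if there are Hermitian matrices $\mathbf X_\pm$ and $\mathbf Y_\pm$, with eigenvalues $a^\pm$ and $b^\pm$, which have the following properties.*

*(a) Let $\mathbf A_\pm$ be the leading diagonal block of $\mathbf X_\pm$ of order $p_\pm-m$. Let $\mathbf B_+$ and $\mathbf B_-$ be the first two diagonal blocks of $\mathbf Y_+$, of orders $p_+-m$ and $p_--m$. Then $\mathbf A_\pm+\mathbf B_\pm$ has eigenvalues $c^\pm$.*

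*(b) The last $m$ diagonal entries of $\mathbf X_+$, $\mathbf X_-$, $\mathbf Y_+$ and $\mathbf Y_-$ form four vectors whose sum is $d$.*

*Proof.* By Theorem 2.1 we may assume that the arguments $\theta_j\in(0,\pi)$ of the nonreal pairs are distinct.

Consider $\mathbf S=\mathbf J_Se^{\varepsilon\mathbf X}$ and $\mathbf T=e^{\varepsilon\mathbf Y}\mathbf J_T$. Here $\mathbf J_S$ and $\mathbf J_T$ are Hermitian involutions with the prescribed inertias. The matrix $\mathbf X$ acts as $\mathbf X_\pm$ on the two eigenspaces of $\mathbf J_S$, and $\mathbf Y$ acts as $\mathbf Y_\pm$ on those of $\mathbf J_T$. With the unitary matrix $\mathbf W=\mathbf J_T\mathbf J_S$ we have

$$\mathbf{TS}=\mathbf W+\varepsilon(\mathbf{YW}+\mathbf{WX})+O(\varepsilon^2). \tag{13}$$

Two Hermitian involutions split orthogonally into $1\times1$ blocks and $2\times2$ blocks [6]. On a $2\times2$ block each involution has eigenvalues $1$ and $-1$, and their product has a nonreal pair of eigenvalues. So there are at most $m$ blocks of order two. If there are exactly $m$, then $\mathbf J_T=1$ and $\mathbf W=\mathbf J_S$ on all the $1\times1$ blocks.

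Suppose that there are exactly $m$, and that their angles tend to the $\theta_j$ as $\varepsilon\to0$. Use eigenbases of $\mathbf J_S$ and $\mathbf J_T$ adapted to the splitting. The distinct eigenvalues of $\mathbf W$ are uniformly separated, so first order perturbation theory applies to (13). Near each eigenvalue of $\mathbf W$, the logarithms of the moduli of the eigenvalues of $\mathbf{TS}$ are, up to $O(\varepsilon^2)$, the eigenvalues of the compression of $\varepsilon(\mathbf X+\mathbf Y)$ to that eigenspace. At $\pm1$ this compression is $\varepsilon(\mathbf A_\pm+\mathbf B_\pm)$. For the $j$th nonreal pair the two values add up to the trace of $\varepsilon(\mathbf X+\mathbf Y)$ on the $j$th block, which is $\varepsilon$ times the $j$th sum in (b).

Now let (a) and (b) hold, and choose the involutions with angles exactly $\theta_j$. The resulting attainable triples have logarithmic vectors $\varepsilon(x+O(\varepsilon))$. For small $\varepsilon$, condition (ii) of Theorem 2.1 therefore holds with $(s,t,z)$ as target. Condition (i) holds too, since a nonreal pair near $\pm1$ corresponds, by (ii), to two equal real entries of $z$. So $(s,t,z)$ is attainable.

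Conversely, let $(s,t,z)$ be attainable. By Theorem 2.1 it remains so when all moduli are raised to the power $\varepsilon$. Write a solution in the form above. By (13), the eigenvalues of $\mathbf W$ tend to $\pm1$ and $e^{\pm i\theta_j}$. So for small $\varepsilon$ there are exactly $m$ blocks of order two, with angles tending to the $\theta_j$. Hence (a) and (b) hold up to $O(\varepsilon)$. A convergent subsequence of the bounded matrices $\mathbf X_\pm,\mathbf Y_\pm$ gives an exact solution. $\square$

**Theorem 5.1.** *Attainability of rational triples can be decided in polynomial time when the number of nonreal conjugate pairs in $z$ is given by (12). In particular, it can be decided in polynomial time when all entries of $s$, or all entries of $t$, have the same sign.*

*Proof.* By [12, 13], the ordered spectra of two Hermitian matrices of order $r$ and of their sum form the projection of an explicit polyhedral cone, defined by $O(r^2)$ linear constraints with coefficients $0,\pm1$. Call this Horn's relation.

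The relation between the spectrum of a Hermitian matrix and the spectra of two complementary diagonal blocks reduces to Horn's relation [16]. Indeed, after a shift the matrix is $\mathbf{GG}^*$, where $\mathbf G$ is square with block rows $\mathbf G_1,\mathbf G_2$. The diagonal blocks are $\mathbf G_i\mathbf G_i^*$, and $\mathbf G^*\mathbf G=\mathbf G_1^*\mathbf G_1+\mathbf G_2^*\mathbf G_2$. Conversely, positive semidefinite summands of the appropriate ranks can be factored in this way. So the condition is Horn's relation for the shifted, nonnegative block spectra padded with zeros. The shift may be treated as a further variable.

Diagonal blocks can be conjugated independently by unitary matrices. Splitting off one block at a time therefore expresses Lemma 5.1 by $O(n)$ instances of Horn's relation and the linear equations in (b). For fixed signs and arguments, the ordered attainable logarithmic vectors thus form the projection $\mathcal C$ of an explicit cone of polynomial size. If $c^\pm$ do not have lengths $p_\pm-m$, we reject at once.

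Sort the data and put $\delta=2^{-C_1N}/(7n)$. Compute a rational vector $\tilde x$ with $\|\tilde x-x\|_\infty\le\delta$. Then test by linear programming [8] whether $\mathcal C$ contains a point $\hat x$ with $\|\hat x-\tilde x\|_\infty\le\delta$.

If the triple is attainable, then $x$ is such a point. If such a point exists, then $|\ell\cdot(\hat x-x)|\le6n\delta<2^{-C_1N}$ for all $\ell\in\mathcal L$. By (3) and Theorem 2.1, the triple is attainable.

Finally, if one factor is definite then $m=0$ and $\mathbf{TS}$ is similar to a Hermitian matrix. So we reject if $z$ has a nonreal entry, and otherwise apply the test above. $\square$

## 6 Conclusions and further thoughts

We have determined the complexity of deciding which spectra a Hermitian preconditioner with prescribed eigenvalues can produce from a Hermitian matrix with prescribed eigenvalues. If the preconditioner is definite, the interlacing property of a rank-one tuning extends to a linear program of polynomial size, whatever the inertia of the matrix. If both are indefinite, the problem is NP-complete, and it is hard even approximately and even for the sign change of a saddle point matrix.

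Two questions are not settled here. Our hard instances have of the order of $\sqrt n$ negative eigenvalues, and we have not determined the complexity when this number is a fixed positive integer. We have also not determined it when the sign of $\mathbf w^*\mathbf{Sw}$ is prescribed for each real eigenvalue in (1), which removes the choices used in Section 3.
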